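\documentclass{article}

\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\hp}{\hat{p}}
\newcommand{\hw}{\hat{w}}
\DeclareMathOperator{\sign}{sign}

\title{Mixtures of Density Estimators: An Elementary Proof of the $L^1$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the main theorem of the PMODE paper (Vandermeulen, 2025): if each of several families of densities can be estimated in $L^1$ at rate $\tO(n^{-1/q})$, then their $k$-component mixtures can be estimated at rate $\tO(n^{-1/(q+2)})$. Earlier proofs control the sizes of random blocks of data and then invoke a hypothesis selection theorem. We avoid both by running every component estimator on the same number of points and minimizing one explicit validation loss. The proof takes less than a page, needs no tail bound beyond Markov's inequality, and covers every $q>0$.
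\end{abstract}

\section{Introduction}\label{sec:intro}

Mixture models build complicated distributions out of simple ones, and it is natural to ask whether estimators can be assembled in the same way. Given a good estimator for each kind of component, can one estimate the mixture without knowing which component produced which observation?

The answer is yes. \citet{chan13} and \citet{ashtiani18} showed this for components from a single family. Theorem~2.1 of \citet{vandermeulen25}, the paper that introduced PMODE (Partitioned Mixture Of Density Estimators), lets the components come from different families, with the choice of families unknown. All three proofs try every partition of a subsample and argue that the blocks of the correct partition are large enough to give good component estimates. They then pass the resulting list of mixtures to a separate theorem on hypothesis selection.

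We keep the idea of searching a finite list, and change the list and the selection rule so that this supporting work is no longer needed. Each component is fitted to exactly $m$ points, so the hypothesis on the estimators is used at one deterministic sample size. Candidates are scored by a sum of products. Independence bounds the expected score of a good candidate, and multiplying two scores shows that two candidates with small scores are close. These observations make up the whole proof.

\section{Background and Theoretical Method}\label{sec:method}

Write $[k]=\{1,\dots,k\}$, and write $\Delta^k$ for the set of probability vectors of length $k$. We are given families $\sP_1,\dots,\sP_r$ of densities on $\R^d$, estimators $V_1,\dots,V_r$ for them, and nonempty sets $I_1,\dots,I_k\subseteq[r]$. An estimator maps any finite sequence of points to a density, and is assumed jointly measurable in the data and the point of evaluation. The target is
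\begin{equation}\label{eqn:target}
  p=\sum_{j=1}^k w_jp_j,\qquad w\in\Delta^k,\qquad p_j\in\bigcup_{\gamma\in I_j}\sP_\gamma .
\end{equation}
An observation $X_i\sim p$ can be produced by drawing a hidden label $Y_i\sim w$ and then drawing $X_i\sim p_{Y_i}$. For a set $S$ of indices, $X_S$ denotes the corresponding observations in their original order.

A random error $Z_n$ is $\tO(a_n)$ if $P(Z_n>a_n\log^c n)\to0$ for some constant $c\ge0$. This is the sense in which the proof in \citet{vandermeulen25} reaches its conclusion. Appendix~\ref{appx:modes} shows that our argument also gives rates in expectation, with high confidence, and almost surely.

For densities $f$ and $g$, define
\begin{equation}\label{eqn:bet}
  s_{fg}=\sign(f-g),\qquad b_{fg}(x)=\int s_{fg}\,f\;-\;s_{fg}(x),
\end{equation}
where $\sign(0)=0$. One can read $b_{fg}$ as the payoff of a bet that $g$ places against $f$. The bet is fair if the data come from $f$, and it pays most at points where $g>f$. Algorithm~\ref{alg:main} lets every candidate bet against every other on the validation data, reinvesting its winnings, and returns the candidate whose opponents end with the least total wealth. We write the sample size as $2n$, discarding a point if necessary; this affects no rate.

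\begin{algorithm}[hbt]
\caption{Mixture estimation from subsamples of fixed size}\label{alg:main}
\begin{algorithmic}[1]
\Require Data $X_1,\dots,X_{2n}$, estimators $V_1,\dots,V_r$, sets $I_1,\dots,I_k$, exponent $q>0$
\State Set $m=\lceil n^{q/(q+2)}\rceil$ and $M=\bigl(r(n+1)^{m+1}\bigr)^k$, and define $\eta>0$ by $1+\eta^2=M^{4/n}$.
\State Let $\sC$ be the list of all mixtures
\[
  \sum_{j=1}^k\lambda_j\,V_{\gamma_j}(X_{S_j}),\qquad
  \lambda\in\Delta^k\cap\tfrac1n\mathbb{Z}^k,\quad \gamma_j\in I_j,\quad S_j\subseteq[n],\quad |S_j|=m .
\]
\State \Return the first $\hp\in\sC$ that minimizes the validation loss
\begin{equation}\label{eqn:loss}
  \ell_n(f)=\sum_{g\in\sC}\ \prod_{i=n+1}^{2n}\bigl(1+\eta\,b_{fg}(X_i)\bigr).
\end{equation}
\end{algorithmic}
\end{algorithm}

\subsection{Related Work}\label{sec:related}

Exhaustive search over partitions appears in Proposition~1.1 of \citet{chan13}. Theorem~5 of \citet{ashtiani18} obtains the exponent $1/(q+2)$ for one family with $q\ge1$, and also treats misspecified targets. That proof and its heterogeneous version in \citet{vandermeulen25} are the closest to ours. Describing a candidate by a short list of sample indices is the idea of sample compression, developed for densities and their mixtures by \citet{ashtiani20}. Similarly, \citet{bendavid23} run a learner on all subsets of a suitable size to handle contaminated data. Each of these arguments ends by calling a hypothesis selection procedure, typically the minimum distance estimate \citep{yatracos85,devroye01}. Recent work on that procedure concentrates on its running time \citep{kale26,zou26}.

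The ingredients of the loss \eqref{eqn:loss} are also known. We take the sign functions from \citet{mahalanabis08}, along with the idea of scoring a candidate only by the comparisons that involve it and then combining the scores of two candidates. \citet{li26} use such sign comparisons as bets in regression. Bounding products of linear factors by Markov's inequality is standard in testing by betting \citep{waudbysmith24}. \citet{baraud21} replaces a supremum over rival densities by an exponentially weighted average. Our contribution is to combine these ideas into a direct proof of the following theorem, which is given in Appendix~\ref{appx:proofs}.

\begin{thm}[Theorem 2.1 of \citealp{vandermeulen25}]\label{thm:main}
Suppose that, for each $\gamma\in[r]$, the estimator $V_\gamma$ has $L^1$ error $\tO(n^{-1/q_\gamma})$ on $n$ independent draws from any member of $\sP_\gamma$, where $q_\gamma>0$. Put $q=\max_\gamma q_\gamma$. There is an estimator which, from $n$ independent draws from any $p$ of the form \eqref{eqn:target}, computes $\hw\in\Delta^k$ and densities $\hp_1,\dots,\hp_k$ satisfying
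\[
  \Bigl\|\sum_{j=1}^k\hw_j\hp_j-p\Bigr\|_1\in\tO\bigl(n^{-1/(q+2)}\bigr).
\]
Moreover, each $\hp_j$ is obtained by applying some $V_\gamma$ with $\gamma\in I_j$ to part of the sample.
\end{thm}

\subsection{Relationship to PMODE}\label{sec:relationship}

Like PMODE, Algorithm~\ref{alg:main} fits components on one part of the data and minimizes a loss on the other. Its analysis is simpler than the earlier ones in three places.

The first is the treatment of the components. Blocks of a partition have random sizes, so partition proofs must bound those sizes from below and convert them into accuracies. In \citet{ashtiani18} this takes a Chernoff bound, a threshold for negligible weights, a separate accuracy for each component, and Jensen's inequality. We never estimate the probability that a block is small. A component seen at least $m$ times is fitted to its first $m$ points, and any other component automatically has empirical weight below $m/n$.

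The second is the treatment of the weights. The proof in \citet{vandermeulen25} estimates them from the roughly $n^{q/(q+2)}$ points being partitioned, with error of order $n^{-q/(2q+4)}$. This is within the stated rate only when $q\ge2$, which leaves out faster estimators such as those for uniform densities on intervals ($q=1$). An additional grid approximation of the weights, as in \citet{ashtiani18}, would close this gap. Our proof uses the label frequencies in half of the entire sample, which are accurate enough for every $q>0$.

The third is selection. Lemma~A.1 of \citet{vandermeulen25} is quoted from the literature. Behind it stand the analysis of the minimum distance estimate, Hoeffding's inequality, and a uniform deviation bound over the Scheff\'e sets of all pairs of candidates. We do not use that lemma or prove any uniform deviation bound. The only probabilistic statement about the validation data is Markov's inequality for the loss of one candidate. The products in \eqref{eqn:loss} do the work of an exponential moment, but their factors are linear, so their expectations can be computed exactly.

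\subsection{Discussion}

The domain $\R^d$ plays no role in the proof, which applies to densities with respect to any $\sigma$-finite measure. Like the earlier estimators, ours is an exhaustive search and is not meant for computation. We do not address Theorems~2.2 and~2.3 of \citet{vandermeulen25}, which concern particular algorithms based on the $L^2$ and Kullback--Leibler losses.

\begin{thebibliography}{99}

\bibitem[Ashtiani et~al.(2018)]{ashtiani18}
H.~Ashtiani, S.~Ben-David, and A.~Mehrabian.
Sample-efficient learning of mixtures.
In \emph{AAAI}, 2018. arXiv:1706.01596.

\bibitem[Ashtiani et~al.(2020)]{ashtiani20}
H.~Ashtiani, S.~Ben-David, N.~J.~A. Harvey, C.~Liaw, A.~Mehrabian, and Y.~Plan.
Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes.
\emph{Journal of the ACM}, 67(6), 2020. arXiv:1710.05209.

\bibitem[Baraud(2021)]{baraud21}
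Y.~Baraud.
From robust tests to Bayes-like posterior distributions.
arXiv:2107.12011, 2021.

\bibitem[Ben-David et~al.(2023)]{bendavid23}
S.~Ben-David, A.~Bie, G.~Kamath, and T.~Lechner.
Distribution learnability and robustness.
In \emph{NeurIPS}, 2023. arXiv:2406.17814.

\bibitem[Chan et~al.(2013)]{chan13}
S.-O. Chan, I.~Diakonikolas, R.~A. Servedio, and X.~Sun.
Learning mixtures of structured distributions over discrete domains.
In \emph{SODA}, 2013. arXiv:1210.0864.

\bibitem[Devroye and Lugosi(2001)]{devroye01}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}.
Springer, 2001.

\bibitem[Hoeffding(1963)]{hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kale et~al.(2026)]{kale26}
S.~Kale, A.~Shaeiri, and K.~Talwar.
Statistically optimal and near linear time hypothesis selection.
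arXiv:2611.30003, 2026.

\bibitem[Li et~al.(2026)]{li26}
Y.~Li, H.~Han, and K.-S. Jun.
Sign betting for misspecified regression: Variance adaptivity and optimal approximation.
arXiv:2610.20903, 2026.

\bibitem[Mahalanabis and \v{S}tefankovi\v{c}(2008)]{mahalanabis08}
S.~Mahalanabis and D.~\v{S}tefankovi\v{c}.
Density estimation in linear time.
In \emph{COLT}, 2008. arXiv:0712.2869.

\bibitem[Vandermeulen(2025)]{vandermeulen25}
R.~A. Vandermeulen.
PMODE: Theoretically grounded and modular mixture modeling.
arXiv:2508.21396, 2025.

\bibitem[Waudby-Smith and Ramdas(2024)]{waudbysmith24}
I.~Waudby-Smith and A.~Ramdas.
Estimating means of bounded random variables by betting.
\emph{Journal of the Royal Statistical Society, Series B}, 86(1), 2024. arXiv:2010.09686.

\bibitem[Yatracos(1985)]{yatracos85}
Y.~G. Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy.
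\emph{Annals of Statistics}, 13(2):768--774, 1985.

\bibitem[Zou(2026)]{zou26}
L.-Y. Zou.
Hypothesis selection via weighted medians.
arXiv:2610.20375, 2026.

\end{thebibliography}

\appendix

\section{Proofs}\label{appx:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The output $\hp$ of Algorithm~\ref{alg:main} has the required form. Each triple $(\lambda_j,\gamma_j,S_j)$ takes at most $(n+1)\,r\,n^m$ values, so $|\sC|\le M$. Since $\log M=O(m\log n)=o(n)$, we have $\eta=O\bigl(n^{-1/(q+2)}\sqrt{\log n}\bigr)$. Take $n$ large enough that $\eta\le1/2$. As $|b_{fg}|\le2$, every factor in \eqref{eqn:loss} is then nonnegative.

\medskip\noindent
\textbf{Step 1: The hidden labels describe a good candidate.}
\smallskip

For each $j$, choose $\gamma_j\in I_j$ with $p_j\in\sP_{\gamma_j}$, and let $\lambda_j$ be the fraction of $Y_1,\dots,Y_n$ equal to $j$. If $\lambda_j\ge m/n$, let $S_j$ consist of the first $m$ indices with label $j$, and put $e_j=\|V_{\gamma_j}(X_{S_j})-p_j\|_1$. Otherwise let $S_j=[m]$ and $e_j=0$. These choices define a candidate $f\in\sC$. Any two densities are within distance $2$, so the triangle inequality gives
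\begin{equation}\label{eqn:good}
  \varepsilon:=\|f-p\|_1\le\sum_{j=1}^k\Bigl(|\lambda_j-w_j|+\lambda_je_j+\frac{2m}{n}\Bigr).
\end{equation}
Since $\E(\lambda_j-w_j)^2\le w_j/n$, Markov's inequality gives $|\lambda_j-w_j|\in\tO(n^{-1/2})$. Conditionally on the labels, $e_j$ is either zero or the error of $V_{\gamma_j}$ on $m$ independent draws from $p_j$, so $e_j\in\tO(m^{-1/q})$. By the choice of $m$, it follows that $\varepsilon\in\tO(n^{-1/(q+2)})$.

\medskip\noindent
\textbf{Step 2: The good candidate has small loss.}
\smallskip

Condition on $(X_i,Y_i)_{i\le n}$, which fixes $\sC$, $f$ and $\varepsilon$. For $g\in\sC$ and $i>n$,
\[
  \E\,b_{fg}(X_i)=\int s_{fg}\,(f-p)\le\varepsilon .
\]
The validation points are independent, so $\E\,\ell_n(f)\le M(1+\eta\varepsilon)^n$. By Markov's inequality, with probability at least $1-1/M$,
\begin{equation}\label{eqn:upper}
  \ell_n(f)\le M^2(1+\eta\varepsilon)^n .
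\end{equation}

\medskip\noindent
\textbf{Step 3: Two candidates with small loss are close.}
\smallskip

Let $D=\|f-\hp\|_1$. Because $s_{\hp f}=-s_{f\hp}$, we have $b_{f\hp}(x)+b_{\hp f}(x)=\int s_{f\hp}\,(f-\hp)=D$ at every point $x$. Use the minimality of $\hp$, and keep only the term $g=\hp$ of $\ell_n(f)$ and the term $g=f$ of $\ell_n(\hp)$:
\begin{equation}\label{eqn:lower}
  \ell_n(f)^2\ge\ell_n(f)\,\ell_n(\hp)
  \ge\prod_{i=n+1}^{2n}\bigl(1+\eta\,b_{f\hp}(X_i)\bigr)\bigl(1+\eta\,b_{\hp f}(X_i)\bigr)
  \ge\bigl(1+\eta D-4\eta^2\bigr)^n .
\end{equation}
Combine \eqref{eqn:upper} with \eqref{eqn:lower} and take $n$th roots. Since $M^{4/n}=1+\eta^2$, and both $\varepsilon$ and $1+\eta\varepsilon$ are at most $2$,
\[
  1+\eta D-4\eta^2\le(1+\eta^2)(1+\eta\varepsilon)^2\le1+2\eta\varepsilon+8\eta^2 .
\]
Thus $D\le2\varepsilon+12\eta$. Hence, with probability at least $1-1/M$,
\begin{equation}\label{eqn:final}
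  \|\hp-p\|_1\le3\varepsilon+12\eta .
\end{equation}
Both $\varepsilon$ and $\eta$ are $\tO(n^{-1/(q+2)})$, and $M\to\infty$, so the theorem follows.
\end{proof}

\section{More on Modes of Convergence}\label{appx:modes}

Theorem~\ref{thm:main} remains true under the other usual readings of a rate, applied to both the hypothesis and the conclusion. Each follows from \eqref{eqn:good} and \eqref{eqn:final}. Assume $\eta\le1/2$, and let $R_j$ be the $L^1$ error of $V_{\gamma_j}$ on $m$ independent draws from $p_j$. From $n\eta^2\ge4\log M\ge2k(m+1)$ we get $2km/n\le\eta/2$ and $\sqrt{k/n}\le\eta/2$.

\paragraph{In expectation.}
We have $\E\|\lambda-w\|_1\le\sum_j\sqrt{w_j/n}\le\sqrt{k/n}$, and conditioning on the labels gives $\E[\lambda_je_j]\le w_j\E R_j$. The error is at most $2$ when \eqref{eqn:final} fails, so
\[
  \E\|\hp-p\|_1\le3\sum_{j=1}^k w_j\,\E R_j+15\eta+\frac2M .
\]

\paragraph{With high confidence.}
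The binomial tail bound $P(|\lambda_j-w_j|>u)\le2e^{-2nu^2}$ \citep{hoeffding63}, with $u=\eta/(2k)$, gives $P(\|\lambda-w\|_1>\eta/2)\le2kM^{-2/k^2}$. Therefore, for every $t>0$,
\[
  P\bigl(\|\hp-p\|_1>3t+15\eta\bigr)\le\sum_{j=1}^kP(R_j>t)+\frac1M+2kM^{-2/k^2}.
\]
Since $M\ge n^m$, the last two terms decay faster than any power of $n$. Neither $\eta$ nor $M$ depends on $p$. So this bound and the bound in expectation are uniform over all mixtures \eqref{eqn:target}, including those with arbitrarily small weights, whenever the component rates are uniform over their families.

\paragraph{Almost surely.}
Those last two terms are summable in $n$. By the Borel--Cantelli lemma, almost surely $\|\hp-p\|_1\le3\max_je_j+15\eta$ for all large $n$. If $w_j=0$, then $e_j=0$ almost surely. If $w_j>0$, the observations with label $j$ form an i.i.d.\ sequence from $p_j$, and $e_j$ is at most the error of $V_{\gamma_j}$ on its first $m$ terms. Almost sure component rates therefore give the almost sure mixture rate.

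\end{document}
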